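# Linear Models Without Identifiability Certificates: Stable Solutions in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Sum-of-squares estimators, such as the robust regression algorithm of Bakshi and Prasad, need a low-degree proof that the parameter is identifiable. We show that when the parameter is a well-conditioned solution of polynomial equations, no such proof is needed.

Given any system of homogeneous constant-degree equations in $d$ variables, with coefficient matrix of operator norm at most one, we list all approximate solutions on the unit sphere with well-conditioned Jacobian in time $d^{O(\log d)}$. There is no assumption on the system away from these solutions. The running time is optimal, since there can be $d^{\Omega(\log d)}$ of them. For quadratic systems, the best previous algorithms we know of take time $\exp(\tilde O(\sqrt d))$ to find one.

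We give three applications:

- We decompose orthogonal tensors under positive semidefinite noise of constant injective norm.
- We learn linear models with hidden heavy-tailed covariates under arbitrary independent noise with bounded, possibly uncertifiable, fourth moments.
- We obtain, with a list of candidates, the Bakshi–Prasad rate $\epsilon^{1-2/k}$ for low-noise robust regression with $\pm1$ responses, without seeing any response.

The algorithm simulates $O(\log d)$ copies of the solution, trapped behind an energy barrier, and measures them polynomially many times without letting them escape.

## 1 Introduction

Many algorithms in high-dimensional statistics are designed in two steps. One first proves that the data determine the parameter. One then rewrites that proof in the sum-of-squares (SoS) system, which turns it into a semidefinite program. Bakshi and Prasad [BP21] used this method for outlier-robust linear regression. Their main idea was to express independence of the noise and the covariates through an inequality between moments.

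The second step has a cost: every assumption used in the proof must itself have an SoS proof. Bounded moments become *certifiably* bounded moments [KS17, BP21], and anti-concentration becomes *certifiable* anti-concentration [BK20]. Under the Small-Set Expansion Hypothesis, true moment bounds cannot always be certified efficiently [BBH+12, HL19]. However, an estimator only has to find the parameter. It does not have to prove that there are no other solutions. This suggests the following question.

> *Can a parameter be recovered efficiently just because it is stably determined, even when that fact has no low-degree proof?*

We give a positive answer, in quasi-polynomial time, for parameters determined by well-conditioned polynomial equations. We also show that independence of noise and covariates supplies such equations.

### 1.1 Our Results

Fix a constant $m\ge2$, and let $\mathcal S_m$ be the space of symmetric tensors in $(\mathbb R^d)^{\otimes m}$. A system of homogeneous equations of degree $m$ has the form $Fu^{\otimes m}=0$ for a linear map $F$ on $\mathcal S_m$. We scale it so that the operator norm satisfies $\|F\|\le1$. Only $F^\top F$ matters, so we take $F$ to be square.

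For a unit vector $v$ and $\phi\perp v$, put
$$\mathsf T_v\phi=\frac1{\sqrt m}\sum_{i=1}^m v^{\otimes(i-1)}\otimes\phi\otimes v^{\otimes(m-i)} .$$
The map $\mathsf T_v$ is an isometry. The Jacobian of the system on the sphere at $v$ is $\sqrt m\,F\mathsf T_v$.

**Definition 1.1 (Stable Zero).** A unit vector $v$ is an *$(\eta,\kappa)$-stable zero* of $F$ if
$$\|Fv^{\otimes m}\|\le\eta\qquad\text{and}\qquad \|F\mathsf T_v\phi\|\ge\kappa\|\phi\|\quad\text{for all }\phi\perp v .$$

When $\eta\ll\kappa^2$, this is the usual condition under which Newton's method works from a nearby starting point. Our main theorem removes the need for a starting point.

**Theorem 1.2 (Listing Stable Zeros).** *There is a constant $c=c(m)>0$ and a randomized algorithm with the following guarantee. Given $F$ with $\|F\|\le1$ and $\kappa,\gamma\in(0,1]$, it runs in time*
$$d^{\,O(\kappa^{-6}\log(d/\kappa))}\cdot\log(2/\gamma)$$
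*and outputs a list of unit vectors. With probability at least $0.99$, for every $\eta\le c\kappa^2$ and every $(\eta,\kappa)$-stable zero $v$, the list contains a vector within $O(\eta/\kappa)+\gamma$ of $v$.*

**Remark 1.3.** The condition number is measured against the operator norm of $F$ on all tensors. For example, the equations $u_i^2=u_j^2$ have $\kappa=O(d^{-1/2})$, and the theorem says nothing useful about them.

If $m=2$ and $F$ projects onto $W^\perp$, the task is to find rank-one matrices in a subspace $W$. This is the symmetric form of the best separable state problem. Stability then says that $W$ makes a constant angle with the tangent directions at the solution.

For constant $\kappa$, the running time cannot be improved.

**Theorem 1.4 (Lower Bound).** *For $d=2^n$ there is a quadratic system with $\|F\|\le1$ that has at least $2^{\lfloor n^2/4\rfloor}=d^{\Omega(\log d)}$ distinct $(0,\frac12)$-stable zeros. Their pairwise inner products lie in $[0,1/\sqrt2]$.*

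**Independent noise.** For a symmetric 4-tensor $N$, let $\|N\|_{\rm inj}$ be the maximum of $|N(u_1,u_2,u_3,u_4)|$ over unit vectors. We also view $N$ as a symmetric operator on $\mathcal S_2$. Every fourth moment tensor is positive semidefinite in this view. Its operator norm can exceed its injective norm by a factor polynomial in $d$.

**Theorem 1.5 (Tensor Decomposition).** *There is an absolute constant $\eta_0>0$ such that the following holds for $0<\eta\le\eta_0$. Let*
$$T=\sum_{j=1}^r\lambda_ja_j^{\otimes4}+N,\qquad \|N\|_{\rm inj}\le\eta,\qquad N\succeq-\eta I,$$
*where the $a_j$ are orthonormal and $\lambda_j\ge1$. Given $T$ and $\eta$, in time $d^{O(\log d)}\log(1/\eta)$ and with probability $0.99$, one can compute a list containing a vector within $O(\sqrt\eta)$ of each $a_j$.*

*If all $\lambda_j=1$, one can output exactly $r$ vectors, matching the $a_j$ up to order and sign with error at most $3\eta$.*

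Some assumption like $N\succeq-\eta I$ appears necessary. Without it, the problem contains tensor PCA at a constant multiple of the statistical threshold, which is believed to take exponential time [WEM19].

**Theorem 1.6 (Linear Model with Hidden Covariates).** *Let $z=\sum_{j=1}^r s_ja_j+\xi$, where:*

- *the $a_j\in\mathbb R^d$ are orthonormal;*
- *the $s_j$ are independent and centered, with variance at most $1$ and fourth cumulant $\lambda\ge11/\eta_0$;*
- *$\xi$ is centered, independent of $s$, and satisfies $\mathbb E\langle\xi,u\rangle^4\le1$ for all unit $u$.*

*Given $\lambda$ and $n\ge100\,\mathbb E\|z\|^8$ samples of $z$, one can recover all the $a_j$, up to order and sign, with error $33/\lambda$. The algorithm succeeds with probability $0.98$ and takes time $n\,d^{O(\log d)}$.*

The noise may have arbitrary dependence among its coordinates, and its moment bound need not be certifiable. The rank $r$ may be as large as $d$.

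**Adversarial outliers.** Our last result concerns regression in which the responses are $\pm1$ and have all been erased. Write $\mathrm{err}(\Theta)=\mathbb E(y-\langle\Theta,x\rangle)^2$, and let $\Theta^*$ be its minimizer.

**Model 1.7 (Robust Regression with Erased Responses).** Let $\mathcal D$ be a $(C,k)$-certifiably hypercontractive distribution on $\mathbb R^d\times\{\pm1\}$ (Definition 3.2), with $\Sigma=\mathbb E xx^\top$ invertible. Put $w=\Sigma^{-1/2}x$, and assume that
$$C\|A\|_F^4-\mathbb E\,(w^\top Aw-\operatorname{tr}A)^4\quad\text{is a sum of squares in the symmetric matrix }A. \tag{1}$$
The algorithm receives samples from a distribution within total variation distance $\epsilon$ of the law of $x$.

Strong contamination of a data set is covered by taking $\mathcal D$ uniform on the clean points.

**Theorem 1.8 (Robust Regression with Erased Responses).** *Fix $C$ and an even $k\ge4$. Let $\epsilon,\sigma>0$ be sufficiently small, and suppose $\mathrm{err}(\Theta^*)\le\sigma^2$ in Model 1.7. Given $\epsilon$ and $\sigma$, in time $d^{O(\log d)}\mathrm{poly}(1/\epsilon)$ one can output a list that, with probability $0.9$, contains $\hat\Theta$ with*
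$$\|\Sigma^{1/2}(\hat\Theta-\Theta^*)\|\le O\big((\epsilon+\sigma^k)^{1-2/k}\big)\,\mathrm{err}(\Theta^*)^{1/2}.$$

For $\sigma^k\le\epsilon$, this is the rate that [BP21] obtain for arbitrary noise when the responses are observed. A list is unavoidable: if $x$ is uniform on the hypercube, any coordinate could be the response. The certified upper bounds on moments are used to remove outliers. We assume no anti-concentration, certifiable or otherwise.

| Problem | Earlier guarantees | This paper, in time $d^{O(\log d)}$ |
|---|---|---|
| Rank-one matrix in a subspace | One solution in time $\exp(\tilde O(\sqrt d))$ [BKS17]; polynomial time for generic subspaces [JLV23] | All stable solutions |
| Orthogonal tensor decomposition | Injective norm vanishing with $r$ [AGH+14], or small spectral or SoS norm [MSS16, SS17] | Constant injective norm, semidefinite noise |
| Hidden binary labels with outliers | Certifiable anti-concentration [BK20, BKR+24] | No anti-concentration, list output |

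**What remains open.** We do not remove certifiability from the theorem of [BP21] against arbitrary outliers. Theorem 1.6 needs no certificate but uses independent errors. Theorem 1.8 allows arbitrary outliers but keeps the upper certificates. Theorem 1.4 concerns listing, and does not rule out finding a single stable zero in polynomial time.

### 1.2 Related Work

**Certificates in robust statistics.** Certifiable moment bounds underlie the estimators of [KS17, KKM18, BP21]. They are now known for all subgaussian distributions [DHPT25] and for log-concave distributions [Sto26]. For general distributions with bounded fourth moments, the certificates of Hopkins and Tiegel [HT26] lose a factor $d^{1/8}$.

**Optimization on the sphere.** The closest earlier result is the $\exp(\tilde O(\sqrt d))$ algorithm of Barak, Kothari and Steurer [BKS17], which needs no stability. See [AHR26, JWX26] for recent simplifications and extensions. Faster algorithms are known under global assumptions, such as genericity [JLV23], one-way LOCC structure [BCY11], or bounded Frobenius norm [BM26]. Our assumption concerns only the value and first derivative at the solution.

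**Sources of the techniques.** We borrow the following ideas.

- Lifting to many symmetric copies is standard [DPS04, JLV23]. Hastings [Has20] uses a Hamiltonian like ours for tensor PCA.
- Lemma 4.2 is a weighted decay estimate in the style of Combes and Thomas [CT73].
- Learning a state from one copy, while a Hamiltonian protects it, goes back to protective measurement [AAV93] and single-copy tomography [FGH+10]. Those works assume a spectral gap or a projector onto the state. We have neither, and use a barrier instead.
- Replacing an unknown witness by the maximally mixed state is a standard device [MW05].

## 2 Technical Overview

The algorithm is classical, but quantum terminology gives the shortest description.

### 2.1 Stability Gives a Barrier

Lift the equations to a positive semidefinite operator $E$ on symmetric tensors of order $M=O(\log d)$. We call its quadratic form the energy. If $v$ is a zero, then $v^{\otimes M}$ has low energy. Many tensors unrelated to any zero may have low energy too. An SoS analysis would have to rule them out, and we make no attempt to.

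Let $J$ count the tensor factors that are orthogonal to $v$. The Jacobian condition forces the energy to grow linearly in $J/M$ while this ratio is small. So a band of $\Omega(M)$ values of $J$ has high energy. Since $E$ changes $J$ by at most $m$, a low-energy state crosses this band at rate $e^{-\Omega(M)}$. We can make this any inverse polynomial in $d$.

### 2.2 From the Barrier to an Algorithm

**Reading the solution.** Suppose we hold a state on the inner side of the barrier. Learning $v$ takes $\mathrm{poly}(d)$ measurements, and ordinary measurements would destroy our $M$ copies long before that. We therefore average each observable over a long stretch of the evolution $e^{itE}$. The averaged observable almost commutes with $E$, so measuring it barely changes the energy. The state stays behind the barrier, and every outcome carries fresh information about $v$.

**Starting without the solution.** The space has dimension $D\le d^M$. If we start from a random basis vector, each sequence of outcomes is at least $1/D$ times as likely as it would be from the ideal state. About $D$ repetitions therefore suffice.

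### 2.3 Independence as a Matrix Inequality

In Theorem 1.6, the tensor $\mathbb E z^{\otimes4}-\lambda\sum_ja_j^{\otimes4}$ is the fourth moment tensor of the same model with Gaussian covariates. It is therefore positive semidefinite. This places each $a_j\otimes a_j$ near the top eigenspace of $\mathbb E z^{\otimes4}$. The moment bound on $\xi$ is needed only to keep the tangent directions away from that eigenspace. It enters the analysis and never the algorithm.

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $[X,Y]=XY-YX$. We assume $d\ge2$. Constants may depend on $m$, and in Section 6.2 on $C$ and $k$. Running times count arithmetic operations, with spectral decomposition treated as a polynomial-time primitive.

Fix a smooth, compactly supported $g_0:\mathbb R\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Write $g_0(x)=\int\hat g_0(t)e^{itx}\,dt$, and put $C_0=1+\int|t\,\hat g_0(t)|\,dt$.

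**Fact 3.1 (Commutators).** *If $E$ is Hermitian and $Y$ commutes with $E$, then for every $X$, real $t$ and $\tau>0$,*
$$\|[X,e^{itE}]Y\|\le|t|\,\|[X,E]Y\|,\qquad \|[X,g_0(E/\tau)]Y\|\le\frac{C_0}{\tau}\|[X,E]Y\| .$$

*Proof.* The first bound follows from $[X,e^{itE}]=i\int_0^te^{isE}[X,E]e^{i(t-s)E}\,ds$. Integrating it against $\hat g_0$ gives the second. ∎

**Definition 3.2 (Certifiable Hypercontractivity).** A random vector $z$ is $(C,k)$-certifiably hypercontractive if, for every $r\le k/2$, the polynomial $(C\,\mathbb E\langle z,u\rangle^2)^r-\mathbb E\langle z,u\rangle^{2r}$ is a sum of squares in $u$.

The next fact is used only for Theorem 1.8. It is the covariance estimator of Kothari and Steurer, applied after multiplying each sample by a random sign.

**Fact 3.3 (Robust Second Moments, [KS17, Theorem 1.2]).** *Fix $C$ and an even $k\ge4$. Let $z\in\mathbb R^p$ be $(C,k)$-certifiably hypercontractive, with $S=\mathbb E zz^\top$, and let $\epsilon>0$ be sufficiently small. Given samples from a distribution within total variation distance $\epsilon$ of the law of $z$, one can compute in time $\mathrm{poly}(p,1/\epsilon)$ a matrix $\hat S$ such that, with probability $0.99$,*
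$$(1-\alpha)S\preceq\hat S\preceq(1+\alpha)S,\qquad \alpha=O(\epsilon^{1-2/k}).$$

We also need the standard local analysis of Newton's method. A *Newton step* from a unit vector $u$ finds $\hat\phi\perp u$ minimizing
$$\ell(\phi)=\|F(u^{\otimes m}+\sqrt m\,\mathsf T_u\phi)\|$$
and returns $u'=(u+\hat\phi)/\|u+\hat\phi\|$.

**Lemma 3.4 (Local Refinement).** *There are constants $r_0,c_0>0$ with the following property. Let $v$ be an $(\eta,\kappa)$-stable zero with $\eta\le c_0\kappa^2$, and let $\|u-v\|\le r_0\kappa$. Then $\lceil\log_2(1/\gamma)\rceil$ Newton steps from $u$ reach distance $O(\eta/\kappa)+\gamma$ from $v$.*

*Proof.* Suppose $\Delta=\|u-v\|\le\kappa/(2m)$. Let $O$ be the rotation in the plane of $u$ and $v$ that takes $u$ to $v$. Then $O^{\otimes m}\mathsf T_u\phi=\mathsf T_vO\phi$ and $\|O^{\otimes m}-I\|\le m\Delta$. Hence $\|F\mathsf T_u\phi\|\ge\frac\kappa2\|\phi\|$ for $\phi\perp u$.

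Write $v/\langle u,v\rangle=u+\phi^*$, where $\phi^*\perp u$ and $\|\phi^*\|\le2\Delta$. Expanding $(u+\phi^*)^{\otimes m}$ gives $\ell(\phi^*)=O(\eta+\Delta^2)$. Since $\ell(\hat\phi)\le\ell(\phi^*)$, we have $\frac\kappa2\|\hat\phi-\phi^*\|\le2\ell(\phi^*)$. Normalization is 1-Lipschitz outside the open unit ball, so
$$\|u'-v\|\le C_1(\eta+\Delta^2)/\kappa$$
for a constant $C_1$. Take $r_0=\min\{1/(2m),1/(2C_1)\}$ and $c_0=r_0/(2C_1)$. Then $\Delta\le r_0\kappa$ implies $\|u'-v\|\le\Delta/2+C_1\eta/\kappa\le r_0\kappa$. Iterating proves the lemma. ∎

## 4 Stable Zeros and Energy Barriers

**Parameters.** Put $b=\min\{1/18,\ r_0^2/144\}$ and $c=\min\{c_0,\sqrt{b/80}\}$. Define, in this order,
$$\beta=\frac{b\kappa^2}{m},\quad \tau=\frac{b\kappa^4}{20},\quad L=\Big\lceil\frac{16d^4}{\beta^2}\Big\rceil,\quad \zeta=\frac{\beta}{8L},\quad t_0=\frac{8C_0}{\tau\zeta},\quad \delta=\frac{\zeta}{6t_0},$$
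and
$$M=\Big\lceil\frac{16m^2}{\tau\beta}\ln\frac8{\tau\delta}\Big\rceil=O\big(\kappa^{-6}\log(d/\kappa)\big).$$

**Operators available to the algorithm.** Let $\mathcal H$ be the complexification of $\mathcal S_M$, of dimension $D\le d^M$. Using $\mathcal S_M\subseteq\mathcal S_m\otimes\mathcal S_{M-m}$, define $E$ on $\mathcal H$ by
$$\langle\psi,E\psi\rangle=\|(F\otimes I)\psi\|^2 .$$
Then $0\preceq E\preceq I$. For a real symmetric $d\times d$ matrix $A$, let $A^{(i)}$ act as $A$ on the $i$-th factor, and put
$$\bar A=\frac1M\sum_{i=1}^MA^{(i)},\qquad \tilde A=\frac1{t_0}\int_0^{t_0}e^{itE}\bar Ae^{-itE}\,dt .$$
The map $A\mapsto\tilde A$ is linear, preserves positivity, and sends $I$ to $I$. In particular, $\|\tilde A\|\le\|A\|$.

**Operators used in the analysis.** Fix an $(\eta,\kappa)$-stable zero $v$ with $\eta\le c\kappa^2$, so that $\eta^2\le\tau/4$. Let
$$Q=I-vv^\top,\qquad J=\sum_{i=1}^MQ^{(i)},\qquad j_0=\beta M .$$
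The eigenvalues of $J$ are integers in $[0,M]$. Call an operator on $\mathcal H$ *local* if it has no matrix elements between eigenspaces of $J$ whose eigenvalues differ by more than $m$.

Every $\bar A$ is local. So is $E$, because $F^\top F\otimes I$ commutes with $\sum_{i>m}Q^{(i)}$.

**Lemma 4.1 (Energy Barrier).** *Let $P$ be the spectral projector of $J$ on $[j_0/2,\,3j_0/2]$. Then $PEP\succeq2\tau P$.*

*Proof.* Let $J_m=Q^{(1)}+\dots+Q^{(m)}$. On $\mathcal S_m$, its kernel is spanned by $v^{\otimes m}$, and its eigenspace for eigenvalue $1$ is the range of $\mathsf T_v$. Split $w\in\mathcal S_m$ as $w_0+w_1+w_2$, according to $J_m=0$, $J_m=1$ and $J_m\ge2$. Stability gives
$$\kappa\|w_1\|\le\|Fw_1\|\le\|Fw\|+\eta\|w\|+\|w_2\| .$$
After squaring, we obtain on $\mathcal S_m$
$$F^\top F\succeq\tfrac{\kappa^2}3\mathbf 1[J_m=1]-\mathbf 1[J_m\ge2]-\eta^2\succeq\tfrac{\kappa^2}3J_m-J_m(J_m-1)-\eta^2 .$$

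Tensor this inequality with the identity and compress it to $\mathcal H$. By symmetry, $J_m$ compresses to $\nu:=mJ/M$. Likewise, $J_m(J_m-1)$ compresses to $\frac{m(m-1)J(J-1)}{M(M-1)}\preceq\nu^2$. Therefore
$$E\succeq\nu\big(\tfrac{\kappa^2}3-\nu\big)-\eta^2 .$$
On the range of $P$ we have $b\kappa^2/2\le\nu\le\kappa^2/12$. There the right side is at least $b\kappa^4/8-\tau/4\ge2\tau$. ∎

Let $R$ be the spectral projector of $J$ on $[0,j_0]$. Let $\Pi$ be the spectral projector of $E$ on $[0,\tau]$. The next lemma bounds the flow across the barrier in operator norm, with no loss in the dimension $D$.

**Lemma 4.2 (Small Leakage).** *If $B$ is local and $\|B\|\le1$, then $\|[R,B]\,\Pi\|\le\delta$.*

*Proof.* Put $\mu=\tau/(8m^2)$. On the range of $P$, define
$$W=\exp\big(\mu(j_0/2-|J-j_0|)\big),\qquad E_P=PEP .$$

Write $E_P=\sum_{|s|\le m}E_s$, where $E_s$ shifts $J$ by $s$. Each $E_s$ is a sum of blocks of norm at most one, with mutually orthogonal domains and mutually orthogonal ranges. Conjugation by $W$ fixes $E_0$, and multiplies each other block by a scalar in $[e^{-\mu m},e^{\mu m}]$. Hence
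$$\|WE_PW^{-1}-E_P\|\le2m(e^{\mu m}-1)\le\tau/2 .$$
By Lemma 4.1, all singular values of $WE_PW^{-1}$ on the range of $P$ are at least $3\tau/2$.

Let $X=WP\Pi$. Since $E$ commutes with $\Pi$,
$$(WE_PW^{-1})X=X\,(E\Pi)-WPE(I-P)\Pi .$$
By locality, the range of $PE(I-P)$ involves only values of $J$ within $m$ of the ends of the band. There $W\le e^{\mu m}\le2$. Taking norms gives $\frac{3\tau}2\|X\|\le\tau\|X\|+2$, so $\|X\|\le4/\tau$.

Let $P'$ project onto $|J-j_0|\le m$. Our choice of $M$ gives $j_0\ge2m$, so these values lie in the band. On them, $W\ge\frac12e^{\mu j_0/2}$. Thus
$$\|P'\Pi\|\le\frac8\tau e^{-\mu j_0/2}\le\delta .$$
Finally, $[R,B]=RB(I-R)-(I-R)BR$ has norm at most one. By locality it equals $[R,B]P'$, and the claim follows. ∎

We now construct an approximate indicator of being behind the barrier, and show that our measurements nearly conserve it.

**Lemma 4.3 (An Almost Conserved Quantity).** *There are an operator $0\preceq Z\preceq I$ and a unit vector $\psi_*\in\mathcal H$ such that:*

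1. *$\|[Z,\tilde A]\|\le\zeta$ whenever $\|A\|\le1$;*
2. *$\tilde Q\preceq(\beta+\zeta)I+2(I-Z)$;*
3. *$\langle\psi_*,Z\psi_*\rangle\ge1-\zeta$.*

*Proof.* Let $G=g_0(E/\tau)$, so that $G=\Pi G=G\Pi$. Put $Z=GRG$. Write $U_t=e^{-itE}$. For $0\le t\le t_0$, Fact 3.1 and Lemma 4.2 give
$$\|[R,U_t]\Pi\|=\|\Pi[R,U_t^*]\|\le t_0\delta . \tag{2}$$

*Item 1.* Integrating a derivative gives $i[E,\tilde A]=(U_{t_0}^*\bar AU_{t_0}-\bar A)/t_0$. By Fact 3.1,
$$\|[G,\tilde A]\|\le\frac{2C_0}{\tau t_0}=\frac\zeta4 .$$
Next, expand
$$[R,U_t^*\bar AU_t]=[R,U_t^*]\bar AU_t+U_t^*[R,\bar A]U_t+U_t^*\bar A[R,U_t] .$$
Use (2) on the outer terms and Lemma 4.2 on the middle one. This gives $\|\Pi[R,\tilde A]\Pi\|\le(2t_0+1)\delta\le\zeta/2$. Item 1 now follows from
$$[Z,\tilde A]=GR[G,\tilde A]+G[R,\tilde A]G+[G,\tilde A]RG .$$

*Item 2.* We have $(I-G)^2\preceq I-G^2$. So for every $\psi$,
$$\|(I-R)\psi\|^2\le2\|(I-R)G\psi\|^2+2\|(I-G)\psi\|^2\le2\langle\psi,(I-Z)\psi\rangle .$$
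Hence $\bar Q=J/M\preceq\beta I+(I-R)\preceq\beta I+2(I-Z)$. By (2),
$$\|U_t^*ZU_t-Z\|=\|GU_t^*[R,U_t]G\|\le t_0\delta\le\zeta/2 .$$
Conjugating the bound on $\bar Q$ by $U_t$ and averaging over $t$ proves item 2.

*Item 3.* The vector $v^{\otimes M}$ has energy at most $\eta^2\le\tau/4$. Let $\chi$ be its projection onto energies at most $\tau/2$. Markov's inequality gives $\langle v^{\otimes M},\chi\rangle\ge\frac12$. Since $Rv^{\otimes M}=v^{\otimes M}$, we get $\|R\chi\|\ge\frac12$.

Put $\psi_*=R\chi/\|R\chi\|$. We have $G\chi=\Pi\chi=\chi$, so Fact 3.1 and Lemma 4.2 give
$$\|G\psi_*-\psi_*\|\le2\|[G,R]\Pi\|\le2C_0\delta/\tau .$$
As $R\psi_*=\psi_*$, we conclude that $\langle\psi_*,Z\psi_*\rangle=\|RG\psi_*\|^2\ge1-4C_0\delta/\tau\ge1-\zeta$. ∎

## 5 Stable Zeros in Quasi-Polynomial Time

> **Algorithm 5.1 (Listing Stable Zeros).**
>
> **Input:** $F$, $\kappa$ and $\gamma$.
>
> **Operation:** Run $O(Dd\log(2/\kappa))$ independent trials, as follows.
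>
> 1. Draw $\psi_0$ uniformly from a fixed orthonormal basis of $\mathcal H$.
> 2. For $s=1,\dots,L$:
>    - Draw $(i,j)$ uniformly from $[d]^2$. Put $A_s=\frac12(e_ie_j^\top+e_je_i^\top)$.
>    - Put $K_{s,\pm}=\big(\frac12I\pm\frac14\tilde A_s\big)^{1/2}$.
>    - Draw $o_s=\pm1$ with probability $\|K_{s,\pm}\psi_{s-1}\|^2$.
>    - Let $\psi_s$ be the normalization of $K_{s,o_s}\psi_{s-1}$.
> 3. Let $u$ be a top unit eigenvector of $\hat\rho=\frac{2d^2}L\sum_so_sA_s$.
> 4. Apply $\lceil\log_2(1/\gamma)\rceil$ Newton steps to each of $u$ and $-u$.
>
> **Output:** All vectors produced in step 4.

The probabilities in step 2 sum to one because $K_{s,+}^2+K_{s,-}^2=I$.

### 5.1 Analysis

We first analyze a trial that starts from the ideal state.

**Lemma 5.2 (Ideal Start).** *If $\psi_0=\psi_*$, then with probability at least $\frac12$, the vector $u$ in step 3 is within $6\sqrt\beta$ of $v$ or $-v$.*

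*Proof.* For a unit vector $\psi$, let $\rho(\psi)$ be the real symmetric matrix satisfying $\operatorname{tr}(A\rho(\psi))=\langle\psi,\tilde A\psi\rangle$ for all real symmetric $A$. It is positive semidefinite with trace one. Put $\bar\rho=\frac1L\sum_{s=0}^{L-1}\rho(\psi_s)$.

*The state stays behind the barrier.* Item 1 of Lemma 4.3 gives $\|[Z,\tilde A_s^{\,n}]\|\le n\zeta$. Expand $K_{s,\pm}=2^{-1/2}(I\pm\tilde A_s/2)^{1/2}$ as a power series. Since $\big|\binom{1/2}n\big|\le\frac1{2n}$ for $n\ge1$, we get $\|[Z,K_{s,\pm}]\|\le\zeta/2$. Therefore
$$\Big\|\sum_\pm K_{s,\pm}ZK_{s,\pm}-Z\Big\|\le\zeta .$$
So each step changes $\mathbb E\langle\psi_s,Z\psi_s\rangle$ by at most $\zeta$. By item 3, $\mathbb E\langle\psi_s,(I-Z)\psi_s\rangle\le L\zeta$ for all $s<L$. By item 2,
$$\mathbb E\,[1-v^\top\bar\rho\,v]\le\beta+\zeta+2L\zeta\le2\beta .$$
Markov's inequality gives $v^\top\bar\rho\,v\ge1-8\beta$ with probability at least $\frac34$.

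*The outcomes estimate $\bar\rho$.* Given the past and $A_s$, the mean of $o_s$ is $\frac12\operatorname{tr}(A_s\rho(\psi_{s-1}))$. Averaging over $A_s$ shows that $2d^2o_sA_s$ has conditional mean $\rho(\psi_{s-1})$. Its Frobenius norm is at most $2d^2$. Martingale differences are orthogonal, so
$$\mathbb E\|\hat\rho-\bar\rho\|_F^2\le4d^4/L\le\beta^2/4 .$$
Thus $\|\hat\rho-\bar\rho\|_F\le\beta$ with probability at least $\frac34$.

*Rounding.* When both events hold, $u^\top\bar\rho\,u\ge1-10\beta$. Hence
$$2-18\beta\le\operatorname{tr}\big(\bar\rho\,(uu^\top+vv^\top)\big)\le\|uu^\top+vv^\top\|=1+|\langle u,v\rangle| .$$
This gives $\min_\pm\|u\pm v\|^2\le36\beta$. ∎

**Lemma 5.3 (Random Start).** *In a trial of Algorithm 5.1, the conclusion of Lemma 5.2 holds with probability at least $1/(2D)$.*

*Proof.* The vector $u$ depends only on the sequence $(A_s,o_s)_{s\le L}$. Fix the $A_s$, whose distribution does not depend on $\psi_0$. A sequence of outcomes then has probability $\|K\psi_0\|^2$, where $K=K_{L,o_L}\cdots K_{1,o_1}$. Averaged over an orthonormal basis, this probability is
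$$\|K\|_F^2/D\ge\|K\psi_*\|^2/D .$$
Sum over the successful sequences and average over the $A_s$. ∎

**Proof of Theorem 1.2.** Take a maximal $(r_0\kappa/2)$-separated subset of the $(c\kappa^2,\kappa)$-stable zeros. It has at most $(5/(r_0\kappa))^d$ elements. Also, $6\sqrt\beta\le r_0\kappa/2$.

Apply Lemma 5.3 to each element and take a union bound. With probability $0.99$, every element is within $r_0\kappa/2$ of $\pm u$ for some trial. Every stable zero is then within $r_0\kappa$ of such a vector, and Lemma 3.4 gives the claimed accuracy.

Each $\tilde A$ has an explicit formula in an eigenbasis of $E$. So the total cost is $\mathrm{poly}(d^M,L)\log(2/\gamma)$, which is the claimed running time. ∎

## 6 Linear Models

### 6.1 Independent Noise

**Proof of Theorem 1.5.** Let $H=T+\eta I$ on $\mathcal S_2$. By hypothesis,
$$H\succeq\sum_j(a_j^{\otimes2})(a_j^{\otimes2})^\top\succeq0 .$$
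Let $F$ be the spectral projector of $H$ on $[0,4\eta]$. We claim that each $a=a_j$ is a $(2\sqrt\eta,\frac12)$-stable zero of $F$.

First take $w=a^{\otimes2}$. Then
$$\|Fw\|^4=\langle w,Fw\rangle^2\le\langle Fw,HFw\rangle\le4\eta\|Fw\|^2,$$
so $\|Fw\|\le2\sqrt\eta$.

Next take $w=\mathsf T_a\phi$ for a unit vector $\phi\perp a$. This tensor is orthogonal to every $a_i^{\otimes2}$. Therefore
$$4\eta\|(I-F)w\|^2\le\langle w,Hw\rangle=2N(a,a,\phi,\phi)+\eta\le3\eta,$$
so $\|Fw\|\ge\frac12$. Theorem 1.2 with $\gamma=\sqrt\eta$ now gives the list.

Suppose all $\lambda_j=1$. Keep the listed vectors with $T(u,u,u,u)\ge0.95$. For small $\eta_0$, this retains an approximation to every $a_j$. Each retained vector satisfies
$$\max_j\langle a_j,u\rangle^2\ge\sum_j\langle a_j,u\rangle^4\ge0.9 .$$

Let $a$ attain this maximum, and put $h=(1-\langle a,u\rangle^2)^{1/2}$. The vector $T(u,u,u,\cdot)$ has a component of magnitude at least $0.9^{3/2}-\eta\ge0.8$ along $a$. Its component orthogonal to $a$ has norm at most $h^3+\eta$. Replacing $u$ by the normalization of this vector therefore replaces $h$ by at most $h/8+1.25\eta$.

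After $O(\log(1/\eta))$ such steps, $h\le2\eta$, so $u$ is within $3\eta$ of $\pm a$. Finally, keep one vector from each group of nearly parallel vectors. ∎

**Proof of Theorem 1.6.** Let $z'$ be obtained from $z$ by replacing each $s_j$ with an independent centered Gaussian of the same variance. Fourth cumulants add over independent summands, so
$$\mathbb E z^{\otimes4}=\lambda\sum_ja_j^{\otimes4}+\mathbb E z'^{\otimes4}.$$

The last term is positive semidefinite on $\mathcal S_2$. For unit $u$, we have $\mathbb E\langle z',u\rangle^4\le3+6+1=10$. By Hölder's inequality, its injective norm is at most $10$.

The empirical fourth moment tensor $\hat T$ satisfies $\mathbb E\|\hat T-\mathbb E z^{\otimes4}\|_F^2\le\mathbb E\|z\|^8/n$. Its error thus has Frobenius norm at most $1$ with probability $0.99$. In that event, $\hat T/\lambda$ satisfies the hypotheses of Theorem 1.5 with all weights equal to one and $\eta=11/\lambda$. ∎

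### 6.2 Robust Regression with Erased Responses

**Proof of Theorem 1.8.** Each of the three calls to Fact 3.3 below uses fresh samples.

*Whitening.* Apply Fact 3.3 to $x$, obtaining $\hat\Sigma$. Put $\tilde x=\hat\Sigma^{-1/2}x=Bw$, where $B=\hat\Sigma^{-1/2}\Sigma^{1/2}$. Then $\|BB^\top-I\|=O(\sqrt\epsilon)$. Define $\Gamma$ on $\mathcal S_2$ by
$$\langle A,\Gamma A\rangle=\operatorname{Var}(\tilde x^\top A\tilde x).$$
By (1) and Jensen's inequality, $\|\Gamma\|=O(1)$.

*Estimating the equations.* Let $\tilde x'$ be an independent copy of $\tilde x$, and let $g$ be a standard Gaussian in $\mathcal S_2$. The vector
$$q=\tilde x\tilde x^\top-\tilde x'\tilde x'^\top+g$$
has second moment $2\Gamma+I$.

Substitute $B^\top AB$ in (1), and use the SoS inequality $(p_1+p_2+p_3)^4\le27\sum_i p_i^4$. This gives SoS proofs of
$$\mathbb E\langle q,A\rangle^4\le O(1)\|A\|_F^4\le O(1)\big(\mathbb E\langle q,A\rangle^2\big)^2 .$$
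We can sample $q$ up to total variation distance $2\epsilon$. Fact 3.3 therefore estimates $\Gamma$ with error $O(\sqrt\epsilon)$ in operator norm.

Let $\hat\Gamma$ be the positive part of this estimate, which has at most twice the error. Put $F=(\hat\Gamma/\Lambda)^{1/2}$, where the constant $\Lambda$ is large enough that $\|F\|\le1$.

*Stability.* Let $\theta=\hat\Sigma^{1/2}\Theta^*$, $v=\theta/\|\theta\|$ and $f=\langle\theta,\tilde x\rangle$. Since $y^2=1$,
$$f^2-1=(y-f)^2-2y(y-f).$$
Hypercontractivity gives $\mathbb E(f^2-1)^2=O(\sigma^2)$. It follows that $\|\theta\|=1\pm O(\sigma+\sqrt\epsilon)$ and $\|Fv^{\otimes2}\|=O(\sigma+\epsilon^{1/4})$.

For a unit vector $\phi\perp v$, put $h=\langle\phi,\tilde x\rangle$. Then $|\mathbb E fh|=O(\sqrt\epsilon)$, and
$$\mathbb E f^2h^2\ge\mathbb E h^2-\big(\mathbb E(f^2-1)^2\;\mathbb E h^4\big)^{1/2}\ge1-O(\sigma+\sqrt\epsilon).$$
So $\langle\mathsf T_v\phi,\Gamma\,\mathsf T_v\phi\rangle=2\operatorname{Var}(fh)/\|\theta\|^2\ge1$. Hence $v$ is a stable zero of $F$ with $\kappa=\Omega(1)$ and $\eta=O(\sigma+\epsilon^{1/4})$.

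Run Algorithm 5.1 with $\gamma=\epsilon$, and multiply the listed vectors by $\hat\Sigma^{-1/2}$. One of the resulting vectors $\Theta_0$ satisfies
$$\|\Sigma^{1/2}(\Theta_0-\Theta^*)\|=O(\sigma+\epsilon^{1/4}).$$

*Restoring the responses.* We carry out the remaining steps for every listed vector, and analyze them for $\Theta_0$. Label each sample by $\operatorname{sign}\langle\Theta_0,x\rangle$. On a clean sample, a wrong label forces $|y-\langle\Theta_0,x\rangle|\ge1$. By hypercontractivity, this has probability at most
$$(C\,\mathrm{err}(\Theta_0))^{k/2}=O(\sigma^k+\epsilon^{k/4})=O(\sigma^k+\epsilon).$$

The labeled samples thus come from a distribution within total variation distance $O(\epsilon+\sigma^k)$ of $\mathcal D$. Fact 3.3 gives an estimate $\hat S$ of the second moment matrix $S$ of $(x,y)$, with relative error $\alpha=O((\epsilon+\sigma^k)^{1-2/k})$. Let $\hat\Theta$ minimize $(\Theta,-1)^\top\hat S(\Theta,-1)$.

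Put $e=(\Theta^*,-1)$ and $\Delta=(\hat\Theta-\Theta^*,0)$. The two gradient conditions are $\Delta^\top Se=0$ and $\Delta^\top\hat S(e+\Delta)=0$. Hence
$$(1-\alpha)\|S^{1/2}\Delta\|^2\le\Delta^\top\hat S\Delta=\Delta^\top(S-\hat S)e\le\alpha\,\|S^{1/2}\Delta\|\,\|S^{1/2}e\| .$$
Since $\|S^{1/2}e\|^2=\mathrm{err}(\Theta^*)$, the claimed bound follows. The four randomized steps used for $\Theta_0$ all succeed with probability at least $0.9$. ∎

## 7 Lower Bound

**Proof of Theorem 1.4.** Identify $\mathbb R^d$ with the functions on $\mathbb F_2^n$. Define the orthogonal involution $(\mathsf Cw)(p,q)=w(p,p+q)$, and let $F$ be the restriction of $(I-\mathsf C)/2$ to $\mathcal S_2$. Then $\|F\|\le1$.

For a linear subspace $V\subseteq\mathbb F_2^n$, let $v=\mathbf 1_V/\sqrt{|V|}$. Since $V$ is closed under addition, $Fv^{\otimes2}=0$.

Take a unit vector $\phi\perp v$, and let $\phi_V$ be obtained by averaging $\phi$ over each coset of $V$. Direct calculation gives
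$$\begin{aligned}
\langle v\otimes\phi,\ \mathsf C(v\otimes\phi)\rangle&=\|\phi_V\|^2,\\
\langle\phi\otimes v,\ \mathsf C(\phi\otimes v)\rangle&=\|\phi\mathbf 1_V\|^2,\\
\langle\phi\otimes v,\ \mathsf C(v\otimes\phi)\rangle&=\langle\phi,v\rangle^2=0 .
\end{aligned}$$
The function $\phi_V$ vanishes on $V$, so $\|\phi_V\|^2+\|\phi\mathbf 1_V\|^2\le1$. For $w=\mathsf T_v\phi$, this gives $\langle w,\mathsf Cw\rangle\le\frac12$. Therefore
$$\|Fw\|^2=\tfrac12\big(1-\langle w,\mathsf Cw\rangle\big)\ge\tfrac14 ,$$
and $v$ is a $(0,\frac12)$-stable zero.

The graphs of linear maps $\mathbb F_2^{\lfloor n/2\rfloor}\to\mathbb F_2^{\lceil n/2\rceil}$ give $2^{\lfloor n^2/4\rfloor}$ distinct subspaces. For distinct subspaces $V$ and $V'$, the inner product of the corresponding zeros is $|V\cap V'|/\sqrt{|V||V'|}\le1/\sqrt2$. ∎
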